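# A Short Proof that Cutting Planes Cannot Approximate the Clique–Coloring Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clique–coloring program asks for the largest clique in an $l$-colorable graph on $n$ vertices. Let $r$ be a positive integer with $rl\le n$, and let $m=\min\{l,n/rl\}$. Jukna and Schnitger showed that a cutting-plane proof of the upper bound $rl$ on the optimum, using split cuts and branching on single variables, has length exponential in $m^{1/4}$. We give a short, self-contained proof of their theorem, with $m^{1/2}$ in place of $m^{1/4}$. It uses neither interpolation nor monotone circuits. A random clique and the monochromatic pairs of a random coloring are both disjoint unions of cliques that are unlikely to contain a given forest, so one greedy lemma handles both.

*Key words:* cutting planes, split cuts, clique problem, bottleneck counting

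## 1. Introduction

An algorithm that certifies an approximation ratio for a maximization problem must prove an upper bound on the optimum. If it works by adding cutting planes, then the inequalities it generates form such a proof. A lower bound on the length of these proofs is therefore an inapproximability result for a whole class of algorithms, and it needs no hypothesis such as $P\ne NP$.

Let $P=\{v: Av\le b\}$ be a polyhedron. An integer vector $\alpha$ and an integer $\beta$ define a *split*: the two half-spaces $\alpha^Tv\le\beta$ and $\alpha^Tv\ge\beta+1$, which together contain all integer points. A *split cut* for $P$ is an inequality that is valid on the intersection of $P$ with each of these half-spaces. Nonnegative combinations, Gomory–Chvátal cuts and lift-and-project cuts are special cases. To certify that an integer-valued objective is at most $d$, one adds the constraint that it is at least $d+1$ and derives $0\le-1$.

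Building on work of Krajíček [16] and of Bonet, Pitassi and Raz [4], Pudlák [17] proved an exponential lower bound for Gomory–Chvátal proofs with unrestricted coefficients. He converted a proof into a monotone real circuit, a step called interpolation, and showed that the circuit must be large. Dash extended the conversion to branching on variables [6] and to split cuts [7]. Jukna and Schnitger [15] combined it with a lower bounds criterion for monotone real circuits [13] and obtained a bound that survives a large approximation factor. This note proves their result directly.

**Note.** As in [15], we allow both split cuts and branching on variables. Thus a *CP proof* for a system of inequalities is a rooted tree in which every node other than the root carries one inequality. The system at a node consists of the initial inequalities and those on the path from the root to that node. Every inner node has either

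- one child, which carries a split cut for the system at the node, or
- two children, which carry $v_j\le0$ and $v_j\ge1$ for some variable $v_j$.

Every leaf carries $0\le-1$. The *length* of the proof is the number of produced inequalities, that is, of nodes other than the root. Initial inequalities are not counted. Coefficients are unrestricted, and a cut may depend on any number of earlier inequalities.

### 1.1. Our result

The clique–coloring program has a variable $x_i$ for every vertex $i\in[n]$, a variable $y_{i,j}$ for every unordered pair of distinct vertices, and a variable $z_{i,c}$ for every vertex $i$ and color $c\in[l]$. All variables lie between $0$ and $1$. The other constraints are

$$x_i+x_j-y_{i,j}\le1, \tag{1}$$

$$z_{i,c}+z_{j,c}+y_{i,j}\le2, \tag{2}$$

$$z_{i,1}+\dots+z_{i,l}=1. \tag{3}$$

In a 0-1 solution, $y$ is a graph, $x$ is a clique in it, and $z$ is a proper coloring of it. Hence $\sum_i x_i\le l$. Let $F_{l,r}$ be this system together with

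$$x_1+\dots+x_n\ge rl+1. \tag{4}$$

A CP proof for $F_{l,r}$ certifies the optimum up to a factor of $r$.

**Theorem 1.** *Let $n,l,r$ be positive integers with $rl\le n$, and let $m=\min\{l,n/rl\}$. Every CP proof for $F_{l,r}$ has length $\Omega(2^{\sqrt m/12})$, where the implied constant is absolute.*

Since $m\ge1$, this contains the theorem of [15], which has $m^{1/4}$ in the exponent. For example, if $l=\lceil\log^4n\rceil$ and $r\le n/l^2$, then the length is $n^{\Omega(\log n)}$.

The proof in [15] rests on the interpolation theorem, on its extensions to branching and split cuts, and on the criterion for real circuits. It then makes two different estimates, one for cliques and one for colorings. We replace these steps by two observations and a short induction.

- Cliques and colorings are objects of the same kind. One greedy lemma, with one size parameter, applies to both (Lemma 2).
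- On 0-1 points, a split cut follows from just two nonnegative combinations of earlier inequalities (Lemma 3).

The only outside result we use is Farkas' lemma.

Several ideas come from earlier work. Discarding a few inputs at every step is the bottleneck counting of Haken [11], developed for real circuits by Haken and Cook [12] and by Jukna [13]. Lemma 2 is a form of the monotone switching argument of [3, 13]; see [14, Chapter 9]. Forests are used in [13, 15] for the colorings. Our simplification is to use them, with their transitive closures, on both sides, so that the induction only has to count edges. Removing branchings by lifting inequalities is due to Dash [6], and derivations from two premises are known as semantic cutting planes [9].

The closest direct arguments are those of Sokolov [19], Beame and Whitmeyer [2], and de Rezende et al. [8]. They apply bottleneck counting to other formulas, through triangle-DAG protocols and a width defined by minimum covers. Sheshadri [18] also avoids interpolation. His much longer argument treats a stronger proof system, and clique–coloring formulas with no approximation gap. We do not claim a record exponent: square-root exponents for monotone circuits go back to Alon and Boppana [1], and for $r=1$ and $l$ near $n^{2/3}$ the bound of [17] is stronger than ours.

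## 2. Tools we use

We identify a graph on $[n]$ with its set of edges. Call a random graph $G$ *$p$-thin* if

- $G$ is always a vertex-disjoint union of cliques, and
- $\Pr[\Gamma\subseteq G]\le p^{|\Gamma|}$ for every forest $\Gamma$.

The first tool says that when such a graph intersects many small sets, a few of its edges usually do so already.

**Lemma 2.** *Let $G$ be $p$-thin, let $w$ be a positive integer, and let $C_1,\dots,C_N$ be fixed sets of at most $w^2$ edges each. With probability at least $1-(w^2p)^w$, there is a set $E\subseteq G$ of at most $w^2/2$ edges such that, for every $j$, if $G$ intersects all of $C_1,\dots,C_j$, then so does $E$.*

*Proof.* For a forest $\Gamma$, let $\overline\Gamma$ be the set of pairs of distinct vertices joined by a path in $\Gamma$. Start with $\Gamma=\emptyset$ and repeat the following step as long as $|\Gamma|<w$:

> Take the first set $C_i$ that is disjoint from $\overline\Gamma$, and add to $\Gamma$ the lexicographically first edge of $G\cap C_i$. Stop if there is no such set or no such edge.

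Each new edge joins two components of $\Gamma$, so $\Gamma$ remains a forest inside $G$. The set $C_i$ is determined by $\Gamma$, so a step can extend a given forest in at most $w^2$ ways, whatever $G$ is. Over all $G$, therefore, at most $(w^2)^w$ forests with $w$ edges can arise. The probability that $G$ contains one of them is at most $(w^2p)^w$.

If $G$ contains none of them, the process stops with $|\Gamma|\le w-1$. Take $E=\overline\Gamma$. Then $|E|\le\binom w2$, and $E\subseteq G$ because $G$ is a disjoint union of cliques. By the stopping rule, either $E$ intersects every $C_i$, or the first set missed by $E$ is also missed by $G$. ∎

The second tool removes splits and branchings. Say that an inequality *follows from* some others if every 0-1 point that satisfies them satisfies it too. We use Farkas' lemma in this form: if an inequality holds for all real solutions of a finite linear system, then it is implied by a single nonnegative combination of that system. (For an infeasible system the combination is $0\le-1$.)

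**Lemma 3.** *Suppose that a system of $M$ inequalities has a CP proof of length $T$. Then there is a list of at most $2(M+T)^2$ linear inequalities, ending with $0\le-1$, each of which is initial or follows from at most two earlier ones.*

*Proof.* Consider a cut $J$ for a system $P$, obtained from a split with half-spaces $H_1$ and $H_2$. By Farkas' lemma, for $s=1,2$ there is a nonnegative combination $L_s$ of the inequalities of $P$ such that $L_s$ and $H_s$ together imply $J$. Every 0-1 point lies in $H_1$ or $H_2$, so $J$ follows from $L_1$ and $L_2$. Build each $L_s$ by adding one summand at a time. Since $P$ has fewer than $M+T$ inequalities, this derives $J$ in fewer than $2(M+T)$ steps with at most two premises each.

Now consider the branchings. For a node $u$, let $\delta_u(v)$ count the branching inequalities on the path from the root to $u$ that the 0-1 point $v$ violates. This is a sum of terms $v_j$ and $1-v_j$. For an inequality $I$ of the form $c^Tv\le d$, let $I^u$ be the linear inequality
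$$c^Tv\le d+K\delta_u(v),$$
where $K$ is so large that a 0-1 point violates $I^u$ exactly when it violates $I$ and $\delta_u(v)=0$. At the root, $I^u=I$. If $I$ follows from $I_1$ and $I_2$, then $I^u$ follows from $I_1^{u_1}$ and $I_2^{u_2}$ for any nodes $u_1,u_2$ on the path to $u$.

List the initial inequalities. Then go down the tree and derive $J^u$ for every node $u$ and the inequality $J$ it carries. For a cut, use the steps above with superscript $u$. For a branching inequality, $J^u$ holds at all 0-1 points and needs no premise. This gives $(0\le-1)^u$ at every leaf. Finally go back up: at an inner node $u$, the inequality $(0\le-1)^u$ follows from the corresponding inequalities at its one or two children. We reach $0\le-1$ at the root, having listed at most $M+2T(M+T)$ inequalities. ∎

Lemma 3 loses a factor polynomial in the size of the system. Since initial inequalities are not counted in the length, this matters when $m$ is very small compared with $n$. A linear bound absorbs the loss.

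**Lemma 4.** *Every CP proof for $F_{l,r}$ has length greater than $n-2(rl+1)$.*

The proof, a parity argument, is in the Appendix.

## 3. Proof of Theorem 1

We may assume that $m\ge16$, since every proof has length at least $1$. Put
$$k=rl+1,\qquad p=2/m,\qquad w=\lfloor\sqrt m/2\rfloor .$$
Then $w\ge2$ and $w^2p\le1/2$, and both $k/n$ and $1/l$ are at most $p$.

By a *clique* we now mean a $k$-element set $S\subseteq[n]$, and by a *coloring* any map $h:[n]\to[l]$. Let $G_S$ consist of all pairs of vertices inside $S$, and let $G_h$ consist of all pairs whose two vertices have the same color. For uniformly random $S$ and $h$, and any forest $\Gamma$,
$$\Pr[\Gamma\subseteq G_S]\le(k/n)^{|\Gamma|}\qquad\text{and}\qquad\Pr[\Gamma\subseteq G_h]=l^{-|\Gamma|}.$$
The first bound holds because $\Gamma$ touches at least $|\Gamma|$ vertices. The second is seen by coloring each tree from its root outwards. So both $G_S$ and $G_h$ are $p$-thin.

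A pair $(S,h)$ defines a 0-1 point, in which $x$ encodes $S$, $y$ encodes $G_S$, and $z$ encodes $h$. We say that the pair *violates* an inequality if this point does.

Let $A$ be a set of cliques and $B$ a set of colorings. Call an inequality *narrow on $(A,B)$* if there are sets $E_S\subseteq G_S$ for $S\in A$ and $E_h\subseteq G_h$ for $h\in B$, each with at most $w^2/2$ edges, such that every violating pair $(S,h)\in A\times B$ satisfies
$$E_S\cap G_h\ne\emptyset\qquad\text{and}\qquad E_h\cap G_S\ne\emptyset .$$
A narrow inequality stays narrow when $A$ and $B$ shrink.

Every initial inequality is narrow on all cliques and colorings. Indeed, only the inequalities (2) can be violated by a pair. A pair violating (2) has the edge $\{i,j\}$ in both $G_S$ and $G_h$. So we take $E_S$ and $E_h$ to consist of this one edge when it belongs to the respective graph, and to be empty otherwise.

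**Claim 5.** *Suppose that a linear inequality $I$ follows from at most two inequalities that are narrow on $(A,B)$. Then $I$ becomes narrow after we remove from $A$ at most a $2^{-w}$ fraction of all cliques, and from $B$ at most a $2^{-w}$ fraction of all colorings.*

*Proof.* For $h\in B$, let $C_h\subseteq G_h$ be the union of the sets $E_h$ of the premises, so that $|C_h|\le w^2$. A pair that violates $I$ also violates a premise. Hence $G_S$ intersects $C_h$ whenever $(S,h)\in A\times B$ violates $I$.

Each variable depends only on $S$ or only on $h$. So there are real functions $a$ and $b$ such that $(S,h)$ violates $I$ exactly when $a(S)+b(h)>0$. Sort $B$ by decreasing value of $b$. For every $S$, the colorings in $B$ that violate $I$ together with $S$ form an initial segment of this order.

Apply Lemma 2 to the random graph $G_S$ and the sets $C_h$ in this order. It fails for at most a $2^{-w}$ fraction of all cliques. For every other $S\in A$, it gives a set $E_S\subseteq G_S$ of at most $w^2/2$ edges that intersects $C_h$, and hence $G_h$, for every $h$ in the initial segment of $S$.

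The same argument with cliques and colorings exchanged, again on the original $A$ and $B$, gives the sets $E_h$ for all $h\in B$ apart from a $2^{-w}$ fraction of all colorings. Remove the exceptions on both sides. ∎

Now take a CP proof of length $T$ for $F_{l,r}$, and let $I_1,\dots,I_t$ be the list given by Lemma 3. Start with all cliques and colorings, and apply Claim 5 to the derived inequalities in turn. At the end, the whole list is narrow on the surviving sets.

Suppose that $t\le2^{w-1}$. Then at least half of the cliques and half of the colorings survive. Fix a surviving clique $S$. Every pair violates the last inequality $0\le-1$, so the set $E_S$ of this inequality intersects $G_h$ for every surviving $h$. But for a random coloring,
$$\Pr[E_S\cap G_h\ne\emptyset]\le|E_S|\,p\le w^2p/2\le1/4,$$
a contradiction. Therefore
$$2(M+T)^2\ge t>2^{w-1},$$
where $M=O(n^3)$ is the number of inequalities in $F_{l,r}$.

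Finally, $k\le pn\le n/8$, so Lemma 4 gives $T>3n/4$. Thus $M+T=O(T^3)$ and $T^6=\Omega(2^w)$. Since $w>\sqrt m/2-1$, we obtain $T=\Omega(2^{\sqrt m/12})$. ∎

## 4. Conclusion

The lower bound of Jukna and Schnitger comes down to one greedy selection of edges, applied twice to each derived inequality. Apart from Lemma 4, the argument uses nothing about cuts beyond the fact that they can be derived in a few steps with two premises each. In particular, for $m\ge16$ it shows that any such derivation of $0\le-1$ from $F_{l,r}$, with arbitrary real coefficients, lists more than $2^{\lfloor\sqrt m/2\rfloor-1}$ inequalities.

Like the theorem of [15], our result does not cover branching on arbitrary splits, because the function $\delta_u$ in Lemma 3 is then no longer linear. Gläser and Pfetsch [10] proved lower bounds for such branching by interpolation. It would be interesting to have a direct argument in that setting too.

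## 5. Appendix: Proof of Lemma 4

Let $k=rl+1$, and suppose that $F_{l,r}$ has a CP proof of length $T\le n-2k$. We construct a fractional point that survives the whole proof. (Half-integral points are used for a similar purpose in [5].)

The proof uses at most $T$ splits, where a branching on $v_j$ counts as a split whose vector $\alpha$ is the $j$-th unit vector. For each split, let $\alpha_x$ be the part of $\alpha$ on the $x$-variables, and impose the equation
$$\alpha_x^T\xi\equiv0\pmod 2$$
on a vector $\xi\in\{0,1\}^n$. This homogeneous system over $GF(2)$ has at least $n-T\ge2k$ free variables. Setting all of them to $1$ gives a solution $\xi$ with at least $2k$ ones.

Let $v=(x,y,z)$, where $x=\xi/2$, $y=0$, and $z$ gives every vertex the first color. Then $v$ satisfies all of $F_{l,r}$. Moreover, $\alpha^Tv$ is an integer for every split in the proof, so $v$ lies in one of the two half-spaces of each split. Hence, if $v$ satisfies the system at an inner node, it satisfies the system at some child of that node. Following such children from the root, we reach a leaf and find that $v$ satisfies $0\le-1$, which is impossible. ∎

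## References

[1] N. Alon and R. Boppana, The monotone circuit complexity of Boolean functions, Combinatorica 7(1) (1987) 1–22.

[2] P. Beame and M. Whitmeyer, Multiparty communication complexity of collision-finding and cutting planes proofs of concise pigeonhole principles, Proc. ICALP 2025.

[3] C. Berg and S. Ulfberg, Symmetric approximation arguments for monotone lower bounds without sunflowers, Computational Complexity 8(1) (1999) 1–20.

[4] M. L. Bonet, T. Pitassi and R. Raz, Lower bounds for cutting planes proofs with small coefficients, J. Symb. Log. 62(3) (1997) 708–728.

[5] S. Dantchev, N. Galesi, A. Ghani and B. Martin, Depth lower bounds in Stabbing Planes for combinatorial principles, arXiv:2102.07622 (2021).

[6] S. Dash, Exponential lower bounds on the lengths of some classes of branch-and-cut proofs, Math. Oper. Res. 30(3) (2005) 678–700.

[7] S. Dash, On the complexity of cutting-plane proofs using split cuts, Oper. Res. Lett. 38(2) (2010) 109–114.

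[8] S. F. de Rezende, D. Engström, Y. Ghannane, D. A. Janett and A. Riazanov, Average-case hardness of binary-encoded clique in proof and communication complexity, arXiv:2605.10941 (2026).

[9] Y. Filmus, P. Hrubeš and M. Lauria, Semantic versus syntactic cutting planes, Proc. STACS 2016.

[10] M. Gläser and M. E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, arXiv:2308.04320 (2023).

[11] A. Haken, Counting bottlenecks to show monotone P ≠ NP, Proc. FOCS 1995, 36–40.

[12] A. Haken and S. A. Cook, An exponential lower bound for the size of monotone real circuits, J. Comput. Syst. Sci. 58(2) (1999) 326–335.

[13] S. Jukna, Combinatorics of monotone computations, Combinatorica 19(1) (1999) 65–85.

[14] S. Jukna, Boolean Function Complexity: Advances and Frontiers, Springer, 2012.

[15] S. Jukna and G. Schnitger, Cutting planes cannot approximate some integer programs, Oper. Res. Lett. 40(4) (2012) 272–275.

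[16] J. Krajíček, Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic, J. Symb. Log. 62(2) (1997) 457–486.

[17] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symb. Log. 62(3) (1997) 981–998.

[18] K. Sheshadri, Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares, arXiv:2607.23471 (2026).

[19] D. Sokolov, Random (log n)-CNF are hard for cutting planes (again), ECCC Report TR23-086 (2023).
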